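# OPTIMALITY CONDITIONS FOR A STATE-CONSTRAINED SINGULAR PDE BY ELIMINATION OF THE CONTROL

Claude

*Autonomous unpublished manuscript*

We give a short proof of the first order optimality conditions of Clason and Kaltenbacher for state-constrained control of the stationary MEMS equation, on bounded $H^2$-regular domains in dimension at most three. The control is a polynomial function of the state and its Laplacian. Once it is eliminated, the adjoint state and the multiplier are given by explicit formulas. The proof needs no multiplier theorem and no solution theory for the linearized equation, so the injectivity assumption of the original argument can be dropped. One sign in the printed optimality system is corrected.

## 1 INTRODUCTION

Optimality conditions for a control problem are usually derived by treating the state as a function of the control. For a singular equation this is difficult, because the equation may have no solution and its linearization may have a kernel. The aim of this note is to show, for the model problem of Clason and Kaltenbacher [5], that these difficulties disappear if the control is treated as a function of the state.

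The model is

$$\begin{cases} -\Delta y = -\dfrac{\beta u}{(1+y)^2} & \text{on } \Omega, \\ \quad\ \ y = 0 & \text{on } \partial\Omega. \end{cases} \tag{1.1}$$

Here $y$ is the deflection of a membrane in a microelectromechanical system (MEMS), and $u$ describes its dielectric properties. A bound $M_y<1$ keeps the state away from the singular value $-1$, and the control problem is

$$(\mathcal P_{sc})\qquad \begin{cases} \min\limits_{u,y}\ J(u,y):=\dfrac12\|y-y_d\|_{L^2(\Omega)}^2+\dfrac\alpha2\|u\|_{L^2(\Omega)}^2 \\[1mm] \text{subject to (1.1) and } -y(x)\le M_y \text{ for all } x\in\Omega. \end{cases}$$

The main result of [5], Theorem 3.5, states that every local minimizer satisfies an optimality system with a multiplier that is a measure and an adjoint state in $W_0^{1,q}(\Omega)$. Its proof, the only one we know of, has four parts:

- differentiability of the singular term as a Nemytskii operator;
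- solvability of the linearized equation, by Riesz theory under an injectivity assumption [5, (3.1)];
- a second application of Riesz theory for data in $W^{-1,q}(\Omega)$, with a case analysis of Sobolev exponents;
- a regular point condition and the multiplier theorem of Alibert and Raymond [1].

We use none of these. Substituting $u=\beta^{-1}(1+y)^2\Delta y$ turns $J$ into a polynomial functional $F$ on a convex set of states. The multiplier is $-F'(y^*)$, the adjoint state is $-\alpha\beta^{-1}(1+y^*)^2u^*$, and the adjoint equation is the chain rule. Beyond the assumptions on the domain, the only elliptic theory needed for $M_y>0$ is the classical maximum norm estimate for the Laplacian.

The ingredients have precedents. For the linear equation $-\Delta y=u$, eliminating the control to obtain a fourth order variational inequality is an established technique; see Liu, Gong and Yan [10] and Brenner and Sung [4]. The closest argument to ours is the one in Brenner's survey [3, Section 1], where the multiplier of the linear-quadratic problem is obtained from this inequality by the Riesz–Schwartz theorem. Bounding a multiplier by means of a Slater point is standard, and the duality argument in Lemma 2.2 is due to Stampacchia [11]. Our contribution is the observation that this route applies to the singular, nonconvex problem $(\mathcal P_{sc})$ and makes the analysis of its linearization unnecessary.

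For other equations without a control-to-state mapping, optimality conditions go back to Lions [9] and to Bonnans and Casas [2]. Vexler [12] has recently treated singular linearizations by penalization and unique continuation, for problems with control constraints and without state constraints.

Section 2 contains the whole proof for $0<M_y<1$. The state equation is discussed in 2.1 and the control problem in 2.2. Section 3 adds the limit case $M_y=0$, which the statement in [5] allows but which its regular point argument does not reach. For $M_y<0$ there are no feasible points. We first fix the setting.

Throughout, $\Omega\subset\mathbb R^n$ with $n\in\{1,2,3\}$ is a bounded domain, $y_d\in L^2(\Omega)$, $\alpha>0$ and $\beta\neq0$. We set

$$\mathcal U:=L^2(\Omega),\qquad \mathcal Y:=H^2(\Omega)\cap H_0^1(\Omega),\qquad \mathcal Y_M:=\{y\in\mathcal Y: -y\le M_y \text{ on }\Omega\}.$$

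We assume that $\Omega$ is *$H^2$-regular*, by which we mean that $\mathcal Y$ embeds compactly into $C_0(\Omega)$ and that $\Delta:\mathcal Y\to L^2(\Omega)$ is an isomorphism. Both properties are used in [5], the second tacitly, and both hold if $\Omega$ is convex or of class $C^{1,1}$.

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $C_0(\Omega)$ with its dual $\mathcal M(\Omega)$, the space of finite signed Radon measures. For $n=1$, the exponent $\frac n{n-1}$ is read as $\infty$. Local minimizers are taken with respect to the norm of $\mathcal U\times\mathcal Y$, which includes the local minimizers for any weaker norm.

*Remark 1.1.* The case $\beta=0$ is trivial. The only local minimizer is then $(0,0)$, and the optimality system below is solved by $\mu^*=0$ and $p^*=(-\Delta)^{-1}y_d$.

## 2 STATE CONSTRAINTS

### 2.1 STATE EQUATION

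We begin by solving (1.1) for the control. Define

$$U:\mathcal Y\to\mathcal U,\qquad U(y):=\frac1\beta(1+y)^2\Delta y .$$

**Lemma 2.1.** *The mapping $U$ is continuously Fréchet differentiable. A pair $(u,y)\in\mathcal U\times\mathcal Y_M$ satisfies (1.1) if and only if $u=U(y)$, and in that case*

$$U'(y)h=\frac{(1+y)^2}{\beta}\left(\Delta h+\frac{2\beta u}{(1+y)^3}\,h\right)\qquad\text{for all } h\in\mathcal Y. \tag{2.1}$$

*Proof.* Since $\mathcal Y\hookrightarrow C_0(\Omega)$, the three terms of $\beta U(y)=\Delta y+2y\Delta y+y^2\Delta y$ come from bounded multilinear maps into $L^2(\Omega)$. Hence $U$ is smooth, and

$$\beta U'(y)h=(1+y)^2\Delta h+2(1+y)h\,\Delta y .$$

On $\mathcal Y_M$ we have $1+y\ge1-M_y>0$, which gives the equivalence. Inserting $\Delta y=\beta u(1+y)^{-2}$ gives (2.1). □

The adjoint state will be an explicit function in $L^2(\Omega)$, so only its regularity has to be shown. For this we recall the maximum norm estimate for the Laplacian ([11]; [6, Theorem 8.16]). If $n<r<\infty$, $g\in L^r(\Omega)^n$, and $h\in H_0^1(\Omega)$ solves $\Delta h=\operatorname{div}g$, then $\|h\|_{L^\infty(\Omega)}\le C\|g\|_{L^r(\Omega)}$ with $C=C(\Omega,r)$. (For $n=1$ this is immediate, because $h'$ is $g$ minus its mean.) In terms of the dual norm, this gives

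$$\|h\|_{C(\Omega)}\le C\|\Delta h\|_{W^{-1,r}(\Omega)}\qquad\text{for all } h\in\mathcal Y. \tag{2.2}$$

**Lemma 2.2.** *Let $p\in L^2(\Omega)$, and suppose there is a constant $K$ with $|(p,\Delta h)|\le K\|h\|_{C(\Omega)}$ for all $h\in\mathcal Y$. Then $p\in W_0^{1,q}(\Omega)$ for every $q\in[1,\frac n{n-1})$.*

*Proof.* We may assume $q>1$, so that $r:=\frac q{q-1}\in(n,\infty)$. For $f\in C_c^\infty(\Omega)$, taking $h=\Delta^{-1}f$ and using (2.2) gives $|(p,f)|\le KC\|f\|_{W^{-1,r}(\Omega)}$. By the Hahn–Banach theorem, $f\mapsto(p,f)$ extends to a bounded functional on $W^{-1,r}(\Omega)=W_0^{1,q}(\Omega)^*$. By reflexivity, this functional is given by some $\tilde p\in W_0^{1,q}(\Omega)$. Then $\int_\Omega(p-\tilde p)f\,dx=0$ for all $f\in C_c^\infty(\Omega)$, so $p=\tilde p$. □

### 2.2 CONTROL PROBLEM

By Lemma 2.1, $y\mapsto(U(y),y)$ is a homeomorphism from $\mathcal Y_M$ onto the feasible set of $(\mathcal P_{sc})$. The local and global minimizers of $(\mathcal P_{sc})$ therefore correspond to those of

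$$(\mathcal P'_{sc})\qquad \min_{y\in\mathcal Y_M}F(y),\qquad F(y):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|U(y)\|_{L^2(\Omega)}^2 .$$

The functional $F$ is continuously differentiable on all of $\mathcal Y$, and $\mathcal Y_M$ is convex. Every local minimizer $y^*$ thus satisfies

$$F'(y^*)(y-y^*)\ge0\qquad\text{for all } y\in\mathcal Y_M. \tag{2.3}$$

Existence [5, Theorem 3.4] is not needed for the optimality conditions, but it follows quickly from this formulation.

**Theorem 2.3.** *For $0\le M_y<1$, problem $(\mathcal P_{sc})$ has a global minimizer.*

*Proof.* The set $\mathcal Y_M$ contains $0$, and on it $|U(y)|\ge|\beta|^{-1}(1-M_y)^2|\Delta y|$. A minimizing sequence $(y_k)$ for $(\mathcal P'_{sc})$ is therefore bounded in $\mathcal Y$. A subsequence converges weakly in $\mathcal Y$ and uniformly to some $y^*\in\mathcal Y_M$. Along it, $U(y_k)\rightharpoonup U(y^*)$ in $L^2(\Omega)$, and so $F(y^*)\le\liminf F(y_k)$. □

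We now come to the main result.

**Theorem 2.4.** *Let $0<M_y<1$, and let $(u^*,y^*)$ be a local minimizer of $(\mathcal P_{sc})$. Then there is a unique pair $(\mu^*,p^*)$, with $\mu^*\in\mathcal M(\Omega)$ and $p^*\in W_0^{1,q}(\Omega)$ for every $q\in[1,\frac n{n-1})$, such that*

$$(OS_{sc})\qquad\begin{cases} -\Delta p^*-\dfrac{2\beta u^*}{(1+y^*)^3}\,p^*=-(y^*-y_d)-\mu^*,\\[2mm] \alpha u^*+\dfrac{\beta}{(1+y^*)^2}\,p^*=0,\\[2mm] \langle\mu^*,y-y^*\rangle\le0\quad\text{for all } y\in\mathcal Y_M, \end{cases}$$

*where the first equation holds in the sense of distributions.*

*Proof.* Define the linear functional $\mu^*$ on $\mathcal Y$ and the functions $p^*,a\in L^2(\Omega)$ by

$$\mu^*:=-F'(y^*),\qquad p^*:=-\frac\alpha\beta(1+y^*)^2u^*,\qquad a:=\frac{2\beta u^*}{(1+y^*)^3}.$$

If $h\in\mathcal Y$ and $\|h\|_{C(\Omega)}\le1$, then $\pm M_yh\in\mathcal Y_M$. Inserting these two states into (2.3) gives $M_y|F'(y^*)h|\le-F'(y^*)y^*$. Hence there is a constant $K$ with

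$$|F'(y^*)h|\le K\|h\|_{C(\Omega)}\qquad\text{for all } h\in\mathcal Y. \tag{2.4}$$

Since $\mathcal Y$ is dense in $C_0(\Omega)$, the functional $\mu^*$ extends to an element of $\mathcal M(\Omega)$.

The third line of $(OS_{sc})$ is now (2.3), and the second line is the definition of $p^*$. By the chain rule and (2.1),

$$-\langle\mu^*,h\rangle=(y^*-y_d,h)+\alpha\,(u^*,U'(y^*)h)=(y^*-y_d,h)-(p^*,\Delta h+ah) \tag{2.5}$$

for all $h\in\mathcal Y$, which gives the first line. The same identity shows that

$$|(p^*,\Delta h)|\le\left(K+\|y^*-y_d\|_{L^1(\Omega)}+\|a\|_{L^2(\Omega)}\|p^*\|_{L^2(\Omega)}\right)\|h\|_{C(\Omega)},$$

so $p^*\in W_0^{1,q}(\Omega)$ by Lemma 2.2. For uniqueness, note that the second line determines $p^*$ and the first line then determines $\mu^*$. □

The adjoint equation also holds in the usual weak form. Indeed, $ap^*\in L^1(\Omega)$ and $W_0^{1,r}(\Omega)\hookrightarrow C_0(\Omega)$ for $n<r<\infty$, so by density it may be tested with any function in $W_0^{1,r}(\Omega)$.

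*Remark 2.5.* The same proof applies to any Fréchet differentiable cost $J$ on $\mathcal U\times\mathcal Y$ with $J_y(u^*,y^*)\in\mathcal M(\Omega)$. One replaces $\alpha u^*$ by $J_u(u^*,y^*)$ and $y^*-y_d$ by $J_y(u^*,y^*)$.

*Remark 2.6.* In the report [5], the second line of $(OS_{sc})$ is printed with a minus sign, while the other two lines are as above. This is a misprint, since with that sign the system can be unsolvable.

To see this, take $y_d\in\mathcal Y\setminus\{0\}$ with $y_d\ge0$, and let $(u^*,y^*)$ be a minimizer. If $(\tilde\mu,\tilde p)$ solved the printed system, then $\tilde p=-p^*$, and adding the two adjoint equations would give $2(y_d-y^*)=\mu^*+\tilde\mu$. Since $y_d\in\mathcal Y_M$, it would follow that

$$2\|y_d-y^*\|_{L^2(\Omega)}^2=\langle\mu^*+\tilde\mu,\,y_d-y^*\rangle\le0,$$

so $y^*=y_d$. But

$$F'(y_d)y_d=\frac{\alpha}{\beta^2}\int_\Omega(1+y_d)^3(1+3y_d)|\Delta y_d|^2\,dx>0,$$

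which contradicts (2.3) with $y=0$.

## 3 THE LIMIT CASE

For $M_y=0$ the constraint touches the boundary data, and no admissible state is an interior point in the maximum norm. The proof of Theorem 2.4 used $M_y>0$ only to obtain (2.4). We recover this bound by correcting infeasible variations with the bounded penalization of Lewy and Stampacchia [8] (see also [7, Chapter IV]).

**Theorem 3.1.** *The conclusion of Theorem 2.4 also holds for $M_y=0$.*

*Proof.* Let $h\in\mathcal Y$ with $\|h\|_{C(\Omega)}\le1$, let $t\in(0,1]$, and set $w_t:=y^*+th$. Then $w_t\ge-t$. With $s^\pm:=\max\{\pm s,0\}$ and $\theta(s):=\min\{s^+,1\}$, consider the mapping

$$v\mapsto\Delta^{-1}\left[\theta(v/t)(\Delta w_t)^+-(\Delta w_t)^-\right]$$

of $C_0(\Omega)$ into itself. It is continuous, and its range is bounded in $\mathcal Y$, hence relatively compact. By Schauder's theorem it has a fixed point $z_t\in\mathcal Y$, which satisfies

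$$\Delta z_t=\theta(z_t/t)(\Delta w_t)^+-(\Delta w_t)^-,\qquad\text{so that}\quad|\Delta z_t|\le|\Delta w_t|. \tag{3.1}$$

We use the weak maximum principle in the following form: if $v\in\mathcal Y$, $c\ge0$ and $\Delta v\ge0$ a.e. on $\{v>c\}$, then $v\le c$. This follows by testing with $(v-c)^+$. It applies three times:

- On $\{z_t<0\}$ we have $\Delta z_t\le0$. Hence $z_t\ge0$, that is, $z_t\in\mathcal Y_M$.
- On $\Omega$ we have $\Delta(w_t-z_t)\ge0$. Hence $z_t\ge w_t$.
- On $\{z_t-w_t>2t\}$ we have $z_t>t$, and so $\Delta(z_t-w_t)=0$. Hence $z_t\le w_t+2t$.

Thus $z_t\to y^*$ uniformly as $t\to0$. By (3.1), $\limsup_{t\to0}\|\Delta z_t\|_{L^2(\Omega)}\le\|\Delta y^*\|_{L^2(\Omega)}$. It follows that $\Delta z_t\to\Delta y^*$ in $L^2(\Omega)$, first weakly and then, by this norm bound, strongly. So $z_t\to y^*$ in $\mathcal Y$, and for small $t$ local optimality and (3.1) give

$$\begin{aligned} F(y^*)\le F(z_t)&\le\frac12\|z_t-y_d\|_{L^2(\Omega)}^2+\frac{\alpha}{2\beta^2}\int_\Omega(1+z_t)^4|\Delta w_t|^2\,dx\\ &\le F(w_t)+Ct\left(1+\|\Delta w_t\|_{L^2(\Omega)}^2\right). \end{aligned}$$

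The last step uses $|z_t-w_t|\le2t$ and $|z_t|,|w_t|\le\|y^*\|_{C(\Omega)}+3$, so $C$ is independent of $h$ and $t$. Subtracting $F(y^*)$, dividing by $t$ and letting $t\to0$ yields

$$F'(y^*)h\ge-C\left(1+\|\Delta y^*\|_{L^2(\Omega)}^2\right).$$

Applied to $\pm h$, this proves (2.4). The rest of the proof of Theorem 2.4 is unchanged. □

## 4 CONCLUSION

With the state as the only unknown, the state-constrained MEMS problem becomes the minimization of a polynomial over a convex set. On $H^2$-regular domains in dimension at most three, its first variation gives the optimality system, with unique multipliers and with no assumption on the linearized equation. The argument depends on the control acting on all of $\Omega$ and being unconstrained, as it is in $(\mathcal P_{sc})$. It does not cover boundary controls or additional control bounds.
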